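# On the Dimension Gap between Exact and Approximate Consistency of Convex Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many real-valued outputs a convex surrogate needs in order to be consistent for a discrete task loss. When this number is large, one can accept a small asymptotic error $\eta$ in exchange for fewer outputs. We show that the cost of exact consistency is not the limit of the cost of approximate consistency, and is not bounded by any function of that limit. We construct explicit losses on $n$ labels for which one absolute constant bounds the dimension needed at every accuracy $\eta>0$, while every exactly consistent convex surrogate has dimension $\Omega(\log n/\log\log n)$. Any positive amount of label smoothing also brings the exact dimension down to a constant. Hence no lower semicontinuous parameter of the loss matrix characterizes the convex calibration dimension. The lower bound connects calibration to intersection patterns of convex sets, and assumes neither smoothness nor the existence of minimizers.

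## 1 Introduction

Surrogate risk minimization is the standard way to learn discrete outputs such as classes, rankings or nodes of a taxonomy. The learner fits $d$ real-valued functions by minimizing a convex loss and then decodes their values into a prediction. When the output space is large, two requirements compete:

1. Consistency: driving the surrogate risk to its infimum should drive the task risk to its infimum.
2. Low dimension: $d$ should be much smaller than the number of labels.

Ramaswamy and Agarwal [15] called the smallest dimension of a consistent convex surrogate the *convex calibration dimension*. They gave general upper and lower bounds, which do not match in general, and left its characterization open. The dimension can be prohibitive, which has motivated surrogates that are consistent only up to an error level $\eta$ [14, 20]. For example, the Jaccard loss on $s$ tags needs $\Theta(2^s)$ dimensions for exact consistency, but $O(s/\eta^2)$ suffice at level $\eta$ [24].

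In this example the savings disappear as $\eta\to0$. The same happens whenever the existing lower bounds [15, 7] are tight, because these bounds also apply to all sufficiently accurate surrogates (Proposition 3). This line of work thus leaves a basic question implicit. *If every positive accuracy can be reached in dimension $d$, can exact consistency be reached in dimension $d$, or at least in a dimension that depends only on $d$?*

**Contributions.** We answer this question in the negative. For every $D$, we construct a loss whose convex calibration dimension is at least $D$, but which admits a convex surrogate of dimension $1899$ at every level $\eta>0$. Earlier separations fix $\eta$ and let the dimension grow as $\eta$ decreases. To our knowledge, no gap was previously known in the limit.

Our low-dimensional surrogates are exactly consistent for arbitrarily small perturbations of the loss. This rules out every characterization of the convex calibration dimension by a lower semicontinuous parameter, even up to arbitrary functions.

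The proof relies on two general tools. The first shows that, along a deep hierarchy of labels, a surrogate must either spend one dimension per level or reproduce the zero-loss pattern of some level with convex sets. The second merges a few adaptively chosen convex problems into one jointly convex surrogate.

Section 2 fixes the notation and Section 3 states the main result. Section 4 gives the construction and its analysis. Section 5 discusses earlier work, and the remaining proofs are in the appendix.

## 2 Discrete prediction setup

Let $\mathcal Y$ be a set of $n$ labels, $\mathcal R$ a finite set of predictions, and $L\in\mathbb R_+^{\mathcal R\times\mathcal Y}$ a loss matrix with largest entry $L_{\max}$. For $q$ in the simplex $\Delta$ over $\mathcal Y$, the conditional risk and its excess are
$$\ell(r,q):=\sum_y q_yL(r,y),\qquad \delta\ell(r,q):=\ell(r,q)-\min_{r'}\ell(r',q).$$
We write $\mathrm{opt}(q)$ for the set of predictions with zero excess. We call $q$ *realizable* if $\ell(r,q)=0$ for some $r$.

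A *convex surrogate of dimension $d$* consists of a nonempty convex set $\mathcal C\subseteq\mathbb R^d$, convex functions $\Phi_y:\mathcal C\to\mathbb R$ that are bounded from below, and an arbitrary decoder $\mathrm{pred}:\mathcal C\to\mathcal R$. By adding a constant, we may assume $\Phi_y\ge0$. For any $q\in\mathbb R_+^{\mathcal Y}$, normalized or not, we set
$$\phi(u,q):=\sum_yq_y\Phi_y(u),\qquad \beta(q):=\inf_{u\in\mathcal C}\phi(u,q),\qquad \delta\phi(u,q):=\phi(u,q)-\beta(q).$$
The Bayes risk $\beta$ is concave and positively homogeneous. We identify $\mathbb R^S$ with the vectors that vanish outside $S\subseteq\mathcal Y$.

For $\alpha\in(0,1]$, the *smoothed loss* is
$$L^\alpha(r,y):=(1-\alpha)L(r,y)+\frac\alpha n\sum_{y'}L(r,y').$$
Its risk at $q$ equals the risk of $L$ at $q^\alpha:=(1-\alpha)q+\frac{\alpha}{n}\mathbf 1$.

## 3 Consistency and dimension

### 3.1 Notions of consistency

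**Definition 1** (Convex calibration dimension [15]). A surrogate is *calibrated at* $q\in\Delta$ if there is $\delta>0$ such that $\delta\phi(u,q)<\delta$ implies $\mathrm{pred}(u)\in\mathrm{opt}(q)$. We denote by $\mathrm{cc}(L)$ the smallest dimension of a convex surrogate calibrated at every $q\in\Delta$.

For approximate consistency we use the notion of Osokin et al. [14], with an arbitrary decoder in place of the argmax.

**Definition 2** (Level-$\eta$ dimension). The *calibration function* of a surrogate is
$$H(\varepsilon):=\inf\{\delta\phi(u,q):\ u\in\mathcal C,\ q\in\Delta,\ \delta\ell(\mathrm{pred}(u),q)\ge\varepsilon\}.$$
The surrogate is *consistent up to level* $\eta$ if $H(\varepsilon)>0$ for all $\varepsilon>\eta$. We denote by $\mathrm{cc}_\eta(L)$ the smallest dimension of such a convex surrogate, and set
$$\mathrm{cc}_+(L):=\sup_{\eta>0}\mathrm{cc}_\eta(L).$$

Calibration at every $q$ is equivalent to consistency up to level $0$ (Lemma 11 in App. A). Thus $\mathrm{cc}_+(L)\le\mathrm{cc}(L)$.

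The existing lower bounds on $\mathrm{cc}(L)$ cannot separate these two quantities, for the following reason (see App. A for the proof).

**Proposition 3** (Flats survive approximation). *Let $\mathrm{cc}_+(L)\le d$, and let $p\in\Delta$ have support $S$. Then there are a subspace $V\ni p$ of codimension at most $d$ in $\mathbb R^S$ and a prediction that is optimal on all of $V\cap\Delta$.*

The feasible subspace bound [15] works by ruling out such a subspace. The bound of Finocchiaro et al. [7] rules out such sets cut out of $\Delta$ by few linear equations, and one extra equation fixes the support. Hence neither bound exceeds $\mathrm{cc}_+(L)+1$.

### 3.2 Main result

**Theorem 4** (Dimension gap). *For every integer $D\ge2$, there is an explicit loss matrix $L$ with $D^{O(D)}$ labels and predictions such that:*

*(a) every convex surrogate that is calibrated at all realizable distributions has dimension at least $D$;*

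*(b) $\mathrm{cc}(L^\alpha)\le1899$ for every $\alpha\in(0,1]$, and $\mathrm{cc}_\eta(L)\le1899$ for every $\eta>0$.*

*In particular, $\mathrm{cc}_+(L)\le1899$ and $\mathrm{cc}(L)\ge D=\Omega(\log n/\log\log n)$.*

We have not optimized the constant. The theorem restricts the form that any characterization of $\mathrm{cc}$ can take.

**Corollary 5** (No stable characterization). *Let $\kappa$ be a real-valued function of loss matrices such that $\kappa(L)\le\limsup_{\alpha\to0}\kappa(L^\alpha)$ for all $L$; this holds, for example, if $\kappa$ is lower semicontinuous. Then there are no non-decreasing functions $f_1,f_2$ with $\kappa(L)\le f_1(\mathrm{cc}(L))$ and $\mathrm{cc}(L)\le f_2(\kappa(L))$ for all $L$.*

*Proof.* The losses of Theorem 4 would give $D\le f_2(f_1(1899))$ for every $D$. ∎

## 4 Dimension analysis for a hierarchical loss

Our loss places a copy of one local task at each node of a tree of depth $D$. We define the loss first and then prove the two parts of Theorem 4.

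**Local labels.** Let $t$ be the smallest power of two larger than $D^2$, and let $N:=2tD$. The set of *points* is $P:=[t]\times[2tN]$. The set $\mathcal G$ of *lines* consists of
$$G_{m,b}:=\{(i,mi+b):i\in[t]\}\subseteq P,\qquad m\in[N],\ b\in[tN].$$
Two distinct lines share at most one point, and $|\mathcal G|=tN^2=D|P|$.

Fix the $t\times t$ Sylvester–Hadamard matrix. A *pattern* $\pi=(G,c)$ is a line together with a row $c$ of this matrix. We read $c$ as the $\pm1$ coloring of $G$ that gives color $c_i$ to the point with first coordinate $i$.

Let $\mathcal K$ be the set of *colorings* $y:P\to\{\pm1\}$ obtained by choosing at most $D$ patterns that agree wherever their lines meet, and giving color $+1$ to all remaining points. The local labels are $Y:=P\sqcup\mathcal K$. Two kinds of subsets of $Y$ matter:

- the *face* of a pattern $\pi=(G,c)$ is $F_\pi:=G\cup\{y\in\mathcal K:y|_G=c\}$;
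- a *conflict* is a triple $\{a,y,y'\}$ with $a\in P$, $y,y'\in\mathcal K$ and $y(a)\ne y'(a)$.

**Local loss.** Let $\Lambda:=7\operatorname{diam}(P)^2$, and let $\nu:\{\pm1\}^t\to\mathbb Z$ be the binary encoding. The local predictions and their losses are:

| Prediction $\rho$ | Loss on a point $x\in P$ | Loss on a coloring $y\in\mathcal K$ |
|---|---|---|
| $\star$ | $1$ | $0$ |
| $(a,\sigma)\in P\times\{\pm1\}$ | $3\lVert x-a\rVert^2$ | $[y(a)\ne\sigma]$ |
| pattern $(G,c)$, $G=G_{m,b}$ | $\Lambda(x_2-mx_1-b)^2$ | $(\nu(y\vert_G)-\nu(c))^2$ |

Let $g(\rho,y)$ be this table divided by twice its largest entry, so that $0\le g\le\frac12$. The following facts can be read off the table:

- every local label has zero loss under some prediction;
- $g(\pi,\cdot)$ vanishes exactly on $F_\pi$;
- no prediction has zero loss on all three labels of a conflict.

**Task loss.** The nodes of the tree are the sequences $v$ of at most $D$ patterns, and $|v|$ is the depth of $v$. The children of $v$ are the nodes $v\pi$. Labels are pairs $(w,y)$ of a node and a local label. Predictions are pairs $(v,\rho)$ of a node and a local prediction.

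For a non-root node $c$, we say that a label $(w,y)$ is:

- *inside* $c$ if $w$ is $c$ or a descendant of $c$;
- *neutral* for $c$ if $w\pi$ is $c$ or an ancestor of $c$, for some pattern $\pi$ with $y\in F_\pi$;
- *outside* $c$ otherwise.

Let $s_c(w,y)$ equal $-1$, $0$ and $2$ in these three cases. We define
$$L\big((v,\rho),(w,y)\big):=J(v;w,y)+[v=w]\,g(\rho,y),\qquad J(v;w,y):=|w|+\sum_c s_c(w,y),\tag{1}$$
where $c$ ranges over the non-root nodes on the path from the root to $v$, including $v$.

At most $|w|$ terms of the sum equal $-1$, so $J\ge0$. Moreover, $J(v;w,y)=0$ exactly when $v=w$ or $(w,y)$ is neutral for $v$. There are $t|\mathcal G|\le64D^{10}$ patterns, so the numbers of nodes, colorings, labels and predictions are all $D^{O(D)}$.

**Lower bound on the dimension.** We count how many dimensions a surrogate has spent on a set of labels through the curvature of its Bayes risk.

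**Definition 6** (Curved sets). A set $S\subseteq\mathcal Y$ is *$j$-curved* if there are a vector $p\ge0$ with support $S$ and a $j$-dimensional subspace $T\subseteq\mathbb R^S$ such that
$$\beta(p)>\tfrac12\big(\beta(p+\tau)+\beta(p-\tau)\big)\quad\text{for all }\tau\in T\setminus\{0\}\text{ with }p\pm\tau\ge0.$$

Every set, including the empty one, is $0$-curved. For a surrogate of dimension $d$, no set is $j$-curved with $j>d$ (Lemma 12 in App. A). Our main technical result says that new labels either increase the curvature or have common approximate minimizers. It holds for every convex surrogate and is proved in App. B.1.

**Theorem 7** (Curvature or common minimizers). *Let $S$ be $j$-curved, let $Y'$ be a set of labels disjoint from $S$, and let $\mathcal F$ be a family of nonempty subsets of $Y'$. Suppose that $S\cup F$ is not $(j+1)$-curved for any $F\in\mathcal F$. Then there are vectors $q^y\ge0$ with support $S\cup\{y\}$, one for each $y\in Y'$, such that*
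$$\inf_{u\in\mathcal C}\ \max_{y\in F}\ \delta\phi(u,q^y)=0\qquad\text{for all }F\in\mathcal F.$$

Approximate minimizers form convex sets. The local task is designed so that low-dimensional convex sets cannot imitate it (see App. B.2 for the proof).

**Proposition 8** (No convex representation). *Let $d<D$, and let $K_y\subseteq\mathbb R^d$, $y\in Y$, be convex sets with $\bigcap_{y\in F_\pi}K_y\ne\emptyset$ for every pattern $\pi$. Then the three sets of some conflict have a common point.*

*Proof of Theorem 4(a).* Suppose that a surrogate of dimension $d<D$ is calibrated at all realizable distributions. Let $S_v$ be the set of labels neutral for $v$, with $S_{\rm root}=\emptyset$. Then $S_{v\pi}=S_v\cup(\{v\}\times F_\pi)$.

Choose a deepest node $v$ such that $S_v$ is $|v|$-curved; the root has this property. Since $|v|\le d<D$, the node $v$ has children, and no set $S_{v\pi}$ is $(|v|+1)$-curved. We apply Theorem 7 with $S=S_v$, $Y'=\{v\}\times Y$ and the family of sets $\{v\}\times F_\pi$. This gives vectors $q^y$, $y\in Y$, which we normalize.

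If $g(\rho,y)=0$, then $(v,\rho)$ has zero loss on the support of $q^y$. So $q^y$ is realizable, and every prediction in $\mathrm{opt}(q^y)$ has zero loss on $(v,y)$. By calibration, there is $\delta>0$ such that, for every $y$, all points of the convex set
$$K_y:=\{u\in\mathcal C:\delta\phi(u,q^y)<\delta\}$$
are decoded to predictions with zero loss on $(v,y)$.

By Theorem 7, the sets of each face intersect. By Proposition 8, so do the sets of some conflict. Decoding a common point gives a prediction with zero loss on all three labels of this conflict at $v$. By (1), this prediction is located at $v$, or at or below a child $v\pi$ whose face contains the conflict. In both cases some local prediction has zero loss on a conflict, which is impossible. ∎

**Upper bound on the dimension.** A *query* of dimension $d$ is a family of continuous convex functions $A_y:[0,1]^d\to\mathbb R$, $y\in\mathcal Y$. An *answer* at $q$ is any minimizer of $\sum_yq_yA_y$. We call a compact set $X\subseteq\Delta$ *$d$-solvable* if some continuous convex surrogate on $[0,1]^d$ is calibrated at all points of a neighborhood of $X$ in $\Delta$.

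The next theorem, proved in App. C.1, lets a surrogate depend arbitrarily on the answer to a query. It holds for every task loss.

**Theorem 9** (Gluing). *Let $X\subseteq\Delta$ be compact and let $A$ be a query of dimension $d$. Suppose that $X_u:=\{q\in X: u\text{ is an answer at }q\}$ is $d'$-solvable for every $u\in[0,1]^d$. Then $X$ is $\big(d+(d+1)d'\big)$-solvable.*

For distributions of full support, three queries reduce the loss (1) to a loss of constant rank. They find a branch of the tree, a depth on this branch, and the relevant points and lines (see App. C.2 for the proof).

**Proposition 10** (Three queries). *For the loss (1), there are queries $A$, $A^u$ and $A^{u,s}$ of dimensions $1$, $1$ and $18$, and nonempty sets $\mathcal R_{u,s,z}\subseteq\mathcal R$ whose rows in $L$ have rank at most $24$, with the following property. If $q$ has full support and $u,s,z$ are answers at $q$ to $A$, $A^u$, $A^{u,s}$, respectively, then $\mathrm{opt}(q)\subseteq\mathcal R_{u,s,z}$.*

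*Proof of Theorem 4(b).* The set $X:=\{q^\alpha:q\in\Delta\}$ is compact, and its elements have full support. Fix $u,s,z$, and write $\mathcal R':=\mathcal R_{u,s,z}$.

We use the quadratic surrogate for low-rank losses [16, 14]. By choosing a basis among the non-negative rows and rescaling, we write $L(r,y)=\langle a_r,b_y\rangle$ for $r\in\mathcal R'$, with $b_y\in[0,1]^{24}$. Take the surrogate $\|w-b_y\|^2$, and decode $w$ to a minimizer of $\langle a_r,w\rangle$ over $\mathcal R'$. Its excess risk is $\|w-\sum_yq_yb_y\|^2$. It is therefore calibrated on the open set $\{q:\mathrm{opt}(q)\subseteq\mathcal R'\}$.

By Proposition 10, the compact set of all $q\in X$ with answers $u,s,z$ is thus $24$-solvable. We now apply Theorem 9 to the third, second and first queries. The dimensions are
$$18+19\cdot24=474,\qquad 1+2\cdot474=949,\qquad 1+2\cdot949=1899.$$

Let $\Phi$ be the resulting surrogate, which is calibrated on $X$. The convex surrogate $\Phi^\alpha_y:=(1-\alpha)\Phi_y+\frac\alpha n\sum_{y'}\Phi_{y'}$ has risk $\phi(\cdot,q^\alpha)$ at $q$. So it is calibrated for $L^\alpha$ at every $q\in\Delta$.

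Finally, the excess risks of $L$ and $L^\alpha$ differ by at most $2\alpha L_{\max}$. By Lemma 11, $\Phi^\alpha$ is consistent for $L$ up to level $2\alpha L_{\max}$, and $\alpha>0$ is arbitrary. ∎

## 5 Related works

**Bounds on the dimension.** Ramaswamy and Agarwal [15] bound the convex calibration dimension from above by the affine dimension of the loss, and from below through feasible subspaces. Their lower bound shows that quadratic surrogates have nearly optimal dimension for several structured losses [12]. It also gives the order of the dimension for the $F_1$ and Jaccard losses [23, 24]. Finocchiaro et al. [7] strengthen it for surrogates that attain their minima, and Lemma 12 is a version of the argument in [15, 7]. The further necessary conditions in [6] concern polyhedral surrogates that embed the task loss. On the positive side, polyhedral surrogates reach logarithmic dimension for classification with a reject option [18].

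**Approximate consistency.** Osokin et al. [14] introduce level-$\eta$ consistency, and Struminsky et al. [20] bound the calibration functions of inconsistent quadratic surrogates. Nueve et al. [13] reduce the dimension for the 0-1 loss by restricting the conditional distributions. The closest result to ours is the separation of Zhang [24] for the Jaccard loss. It is exponential for each fixed $\eta$, but by Proposition 3 it shrinks to at most a constant factor as $\eta\to0$. The gap in Theorem 4 is uniform in $\eta$.

**Hierarchies and sequential estimation.** The term $J$ in (1) is a variant of the tree-distance loss of Ramaswamy et al. [17]. Letting one loss depend on the minimizer of another is known as conditional elicitation [4]. Theorem 9 combines this idea with the standard covering by shifted grids to obtain one jointly convex loss.

**Representability by convex sets.** Which intersection patterns are realized by convex sets in $\mathbb R^d$ is a classical question [22]. Tancer [21] shows that finite projective planes require unbounded dimension. We need a non-representable family that is also easy to decode from a few queries. Proposition 8 obtains one from the point–line grid of Elekes [3], using theorems of Bárány [1] and Forster [8].

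## 6 Conclusion

We showed that exact convex consistency can require unboundedly more outputs than consistency at every positive accuracy. The obstruction comes from labels of arbitrarily small probability. It is visible on realizable distributions, and any amount of smoothing removes it.

Our losses are built for the separation, the gap grows slowly with $n$, and we do not control the scale of the calibration functions as $\eta\to0$. We also do not characterize the convex calibration dimension. A natural next question is whether $\mathrm{cc}(L)$ is bounded by a polynomial in $\mathrm{cc}_+(L)$ and $\log n$. Theorem 4 shows that a nearly logarithmic dependence on $n$ would be necessary.

---

# Supplementary Material (Appendix)

## Outline

- Section A: technical lemmas and the proof of Proposition 3.
- Section B: the lower bound (Theorem 7 and Proposition 8).
- Section C: the upper bound (Theorem 9 and Proposition 10).

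## A Technical lemmas

The first lemma is standard (see, e.g., [2, 11]). We include a proof because our domains and decoders are arbitrary.

**Lemma 11.** *The function $\beta$ is continuous on $\mathbb R_+^{\mathcal Y}$. A surrogate is calibrated at every $q\in\Delta$ if and only if $H(\varepsilon)>0$ for every $\varepsilon>0$.*

*Proof.* As an infimum of linear functions, $\beta$ is upper semicontinuous. Since $\beta\ge0$, it is continuous at $0$. If $q^k\to q\ne0$, then $\theta_k:=\min_{y:q_y>0}q^k_y/q_y\to1$. As $\Phi\ge0$, we have
$$\phi(u,q^k)\ge\theta_k\,\phi(u,q)\quad\text{for all }u.\tag{2}$$
Taking infima gives lower semicontinuity.

Suppose that $H(\varepsilon)>0$ for all $\varepsilon>0$. Calibration at $q$ follows by taking for $\varepsilon$ the smallest positive value of $\delta\ell(\cdot,q)$; if there is none, calibration is trivial.

Conversely, suppose that $H(\varepsilon)=0$ for some $\varepsilon>0$. After passing to a subsequence, there are $u_k$ and $q^k\to q$ such that $\delta\phi(u_k,q^k)\to0$, the prediction $\mathrm{pred}(u_k)=r$ is constant, and $\delta\ell(r,q)\ge\varepsilon$. By (2) and the continuity of $\beta$, we get $\delta\phi(u_k,q)\to0$. So the surrogate is not calibrated at $q$. ∎

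**Lemma 12** (Flats). *Consider a convex surrogate of dimension $d$ and a vector $p\ge0$ with nonempty support $S$. There is a subspace $V\ni p$ of codimension at most $d$ in $\mathbb R^S$ such that $\beta$ is linear on $V\cap\mathbb R^S_+$ and*
$$\delta\phi(u,q)\le\max_{y\in S}\frac{q_y}{p_y}\cdot\delta\phi(u,p)\qquad\text{for all }u\in\mathcal C,\ q\in V\cap\mathbb R_+^S.\tag{3}$$
*In particular, no set is $j$-curved with $j>d$.*

*Proof.* If the domains of finitely many proper convex functions share a relative interior point, then the conjugate of their sum is the infimal convolution of their conjugates, and this infimum is attained [19, Theorem 16.4]. We apply this at the origin to the functions $p_y\Phi_y$, $y\in S$, extended by $+\infty$ outside $\mathcal C$. We obtain $\xi_y\in\mathbb R^d$ and $c_y\in\mathbb R$ such that
$$E_y(u):=\Phi_y(u)-\langle\xi_y,u\rangle-c_y\ge0\ \text{ on }\mathcal C,\qquad\sum_yp_y\xi_y=0,\qquad\sum_yp_yc_y=\beta(p).$$
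Let $V:=\{q\in\mathbb R^S:\sum_yq_y\xi_y=0\}$. For $q\in V\cap\mathbb R^S_+$, we have
$$0\le\phi(u,q)-\sum_yq_yc_y=\sum_yq_yE_y(u)\le\max_{y\in S}\frac{q_y}{p_y}\cdot\delta\phi(u,p).$$
The right-hand side has infimum zero. Hence $\beta(q)=\sum_yq_yc_y$, and (3) follows.

Finally, a subspace $T\subseteq\mathbb R^S$ of dimension larger than $d$ contains arbitrarily small nonzero vectors of $V$. Such vectors give equality in Definition 6. ∎

*Proof of Proposition 3.* For each $k\ge1$, take a surrogate of dimension at most $d$ that is consistent up to level $1/k$, and let $V_k$ be given by Lemma 12. By shrinking $V_k$, we may assume that it contains $p$ and has dimension exactly $\max(|S|-d,1)$.

Choose a minimizing sequence for $\phi(\cdot,p)$ along which the decoder takes a constant value $r_k$. By (3), this sequence is minimizing for every $q\in V_k\cap\Delta$. Hence $\delta\ell(r_k,q)\le1/k$ on $V_k\cap\Delta$.

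Along a subsequence, $r_k=r$ is constant and the orthogonal projectors onto $V_k$ converge to the projector onto a subspace $V\ni p$ of the same dimension. Every $q\in V\cap\Delta$ with support $S$ is the limit of its normalized projections onto $V_k$, which eventually lie in $\Delta$. So $\delta\ell(r,q)=0$. Such $q$ are dense in $V\cap\Delta$, as one sees by mixing with $p$. ∎

## B Lower bound

### B.1 Proof of Theorem 7

Let $p$ and $T$ witness that $S$ is $j$-curved. Balls and their interiors are taken within $T$. If $j=0$, then $B=\{0\}$ below and Step 1 is trivial.

**Step 1: a strict maximum.** Let $B_0\subseteq T$ be a closed ball around $0$ on which $p+\tau$ has support $S$. Consider the compact convex set
$$\{(\tau,\zeta):\tau\in B_0,\ -1\le\zeta\le\beta(p+\tau)\}.$$
By Definition 6, $(0,\beta(p))$ is an extreme point of this set. Every extreme point of a compact convex set is a limit of exposed points ([10]; [19, Theorem 18.6]). So there is an exposed point $(\tau_0,\zeta_0)$ with $\tau_0$ interior to $B_0$ and $\zeta_0>-1$.

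A linear function that is uniquely maximized at this point has a positive coefficient on $\zeta$, because $\zeta$ can be decreased within the set. Hence, for some $z\in T$, the point $\tau_0$ is the unique maximizer of $\beta(p+\tau)-\langle z,\tau\rangle$ on $B_0$.

We replace $p$ by $p+\tau_0$ and take a smaller closed ball $B$ around $0$. Then $p+\tau$ has support $S$ for all $\tau\in B$, and $0$ is the unique maximizer of $\beta(p+\tau)-\langle z,\tau\rangle$ on $B$.

**Step 2: eliminating the curved directions.** For $q\in\mathbb R_+^{Y'}$, define
$$W(q):=\max_{\tau\in B}\ \big[\beta(p+\tau+q)-\langle z,\tau\rangle\big].\tag{4}$$
This function is concave and continuous. By Step 1 and the uniform continuity of $\beta$ on compact sets, there is $\varepsilon>0$ such that all maximizers in (4) are interior to $B$ whenever $\sum_yq_y\le\varepsilon$.

The function $\phi(u,p+\tau+q)-\langle z,\tau\rangle$ is convex in $u$ on a convex set. It is affine and continuous in $\tau$ on a compact convex set. Under these conditions, the infimum over $u$ and the maximum over $\tau$ can be exchanged [9, 5]. This gives
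$$W(q)=\inf_{u\in\mathcal C}\big[R(u)+\phi(u,q)\big],\qquad R(u):=\max_{\tau\in B}\big[\phi(u,p+\tau)-\langle z,\tau\rangle\big].\tag{5}$$

**Step 3: $W$ is affine on each face.** Fix $F\in\mathcal F$ and let $\Sigma:=\operatorname{conv}\{\varepsilon e_y:y\in F\}$, where the $e_y$ are the standard basis vectors. Suppose that $W$ is not affine on $\Sigma$. By continuity, it is then not affine on some segment $\{q+se:s\in[0,1]\}$ in the relative interior of $\Sigma$. Let $\lambda(s)$ be the affine function that agrees with $W(q+se)$ at $s=0$ and $s=1$, and set
$$\Psi(\tau,s):=\beta(p+\tau+q+se)-\langle z,\tau\rangle-\lambda(s),\qquad(\tau,s)\in B\times[0,1].$$

By concavity of $W$, the maximum of $\Psi$ is positive, whereas $\Psi\le0$ for $s\in\{0,1\}$. Every maximizer therefore has $s\in(0,1)$ and, by Step 2, $\tau$ interior to $B$. The maximizers form a nonempty compact convex set. Let $(\tau^*,s^*)$ be one of its extreme points.

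The vector $p^*:=p+\tau^*+q+s^*e$ has support $S\cup F$, and $T^*:=T\oplus\mathbb Re$ has dimension $j+1$. Suppose that the strict inequality of Definition 6 fails at $p^*$ for some nonzero direction in $T^*$. By concavity, $\beta$ is then affine on a segment centered at $p^*$ in this direction. So $\Psi$ is affine on a short segment of $B\times[0,1]$ centered at its maximizer $(\tau^*,s^*)$, and hence constant there. This contradicts extremality.

Thus $S\cup F$ is $(j+1)$-curved, contrary to the hypothesis. We conclude that $W$ is affine on $\Sigma$.

**Step 4: common minimizers.** For $y\in Y'$, let $\tau_y$ be a maximizer in (4) at $q=\varepsilon e_y$, and set $q^y:=p+\tau_y+\varepsilon e_y$. This vector has support $S\cup\{y\}$ and does not depend on $F$. For every $u$,
$$0\le\delta\phi(u,q^y)=\phi(u,q^y)-\langle z,\tau_y\rangle-W(\varepsilon e_y)\le R(u)+\varepsilon\Phi_y(u)-W(\varepsilon e_y).$$
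Fix $F\in\mathcal F$ and let $\bar q$ be the barycenter of $\Sigma$. Averaging over $y\in F$ and using Step 3, we get
$$\frac1{|F|}\sum_{y\in F}\delta\phi(u,q^y)\le R(u)+\phi(u,\bar q)-W(\bar q).$$
By (5), the right-hand side has infimum zero. All terms on the left are non-negative, so their maximum also has infimum zero. ∎

### B.2 Proof of Proposition 8

We use two known results.

- *Colorful Carathéodory theorem* [1]. If each of $Z_0,\dots,Z_d\subseteq\mathbb R^d$ contains $0$ in its convex hull, then there are $z_k\in Z_k$ with $0\in\operatorname{conv}\{z_0,\dots,z_d\}$.
- *Forster's theorem* [8]. A real matrix with the sign pattern of a $t\times t$ Hadamard matrix has rank at least $\sqrt t$.

Suppose that no conflict has a common point. For every pattern $\pi=(G,c)$, pick $x_{G,c}\in\bigcap_{y\in F_\pi}K_y$. For $a\in G$, let
$$X^\pm_{G,a}:=\{x_{G,c}:c(a)=\pm1\}.$$
We call the pair $(G,a)$ *bad* if the convex hulls of $X^+_{G,a}$ and $X^-_{G,a}$ intersect.

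We claim that each point $a$ belongs to at most $d$ bad pairs. Otherwise, let $G_0,\dots,G_d$ be distinct lines that form bad pairs with $a$. Each difference set $X^+_{G_k,a}-X^-_{G_k,a}$ contains $0$ in its convex hull. The colorful Carathéodory theorem gives rows $c_k^\pm$ with $c_k^\pm(a)=\pm1$, and convex weights $\lambda_k$, such that
$$x:=\sum_k\lambda_kx_{G_k,c_k^+}=\sum_k\lambda_kx_{G_k,c_k^-}.$$

The lines $G_k$ meet only at $a$, and $d+1\le D$. So there are $y^+,y^-\in\mathcal K$ with $y^\pm|_{G_k}=c_k^\pm$ for all $k$. Every $x_{G_k,c_k^\pm}$ lies in $K_a\cap K_{y^\pm}$. By convexity, $x\in K_a\cap K_{y^+}\cap K_{y^-}$. Since $\{a,y^+,y^-\}$ is a conflict, this is a contradiction, and the claim follows.

There are therefore at most $d|P|<|\mathcal G|$ bad pairs, and some line $G$ belongs to none of them. For each $a\in G$, strict separation gives an affine function $f_a$ with $\operatorname{sign}f_a(x_{G,c})=c(a)$ for all rows $c$. The matrix $\big(f_a(x_{G,c})\big)_{c,a}$ has the Hadamard sign pattern and rank at most $d+1\le D<\sqrt t$. This contradicts Forster's theorem. ∎

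## C Upper bound

### C.1 Proof of Theorem 9

Let $\delta A(u,q)$ denote the excess risk of the query, which is jointly continuous. For each $u$, fix a continuous convex surrogate on $[0,1]^{d'}$ that is calibrated on a relatively open set $O_u\supseteq X_u$.

**A finite cover.** For each $u$, there is $r_u>0$ such that
$$\|u'-u\|<2r_u,\quad\operatorname{dist}(q,X)<r_u,\quad\delta A(u',q)<r_u\quad\Longrightarrow\quad q\in O_u.$$
Otherwise, compactness would give a point of $X_u$ outside $O_u$. We cover $[0,1]^d$ by finitely many open balls with centers $u$ and radii $r_u$, and let $r$ be the smallest of these radii.

Any set $Q$ of diameter less than $r$ that meets $[0,1]^d$ lies in one of the doubled balls. We can thus assign to it a surrogate $(\Psi^Q,\mathrm{pred}^Q)$ that is calibrated at $q$ whenever
$$\operatorname{dist}(q,X)<r\quad\text{and}\quad\delta A(u',q)<r\ \text{ for some }u'\in Q\cap[0,1]^d.\tag{6}$$

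**Shifted grids.** Choose $h>0$ with $h\sqrt d<r$. For $j=0,\dots,d$, consider the grid whose walls lie at $h(\mathbb Z+\frac j{d+1})$ in every coordinate. Let $\mathcal Q_j$ be the finite set of its closed cells that meet $[0,1]^d$. We say that $u$ is *deep* in a cell if it lies in the cell at distance at least $\frac h{2(d+1)}$ from the boundary.

Each coordinate of $u$ is closer than $\frac h{2(d+1)}$ to the walls of at most one grid. There are $d$ coordinates and $d+1$ grids, so every $u\in[0,1]^d$ is deep in some cell.

For a cell $Q$ with center $m_Q$, define the affine function $\lambda_Q(u):=\|u\|^2-\|u-m_Q\|^2$. Let $u$ be deep in $Q$, and let $Q'\ne Q$ be a cell of the same grid. Then
$$\lambda_Q(u)-\lambda_{Q'}(u)\ge\frac{h^2}{d+1}.\tag{7}$$
Indeed, a coordinate in which the two centers are $kh$ apart, with $k\ge1$, contributes at least $kh\big(kh-h+\frac h{d+1}\big)$. The other coordinates contribute zero.

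**The surrogate.** Translating $\Psi^Q$ and multiplying it by a positive constant preserves calibration. We may thus assume that all $\Psi^Q_y$ take values in $[0,\frac{h^2}{d+1}]$. For $u\in[0,1]^d$ and $w_0,\dots,w_d\in[0,1]^{d'}$, define
$$\Phi_y(u,w):=A_y(u)+\theta\sum_{j=0}^d\ \max_{Q\in\mathcal Q_j}\big[\lambda_Q(u)+\Psi^Q_y(w_j)\big].\tag{8}$$
Here $\theta>0$ is small enough that the second term is at most $r/4$ in absolute value. The functions $\Phi_y$ are continuous and jointly convex in $d+(d+1)d'$ variables. The decoder selects the first $j$ for which $u$ is deep in a cell $Q\in\mathcal Q_j$, and outputs $\mathrm{pred}^Q(w_j)$.

**Calibration.** Fix $q$ with $\operatorname{dist}(q,X)<r$. Let $\delta_0>0$ be a threshold in Definition 1 that is valid for each of the finitely many $\Psi^Q$ calibrated at $q$. Suppose that $(u,w)$ has excess risk less than $\min(r/2,\theta\delta_0)$, and let $j$ and $Q$ be selected by the decoder.

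Since $|\Phi_y-A_y|\le r/4$, we have $\delta A(u,q)<r$. By (6), $\Psi^Q$ is calibrated at $q$. By (7), the $j$-th maximum in (8) is attained at $Q$ for all $y$ and all $w_j$. Varying $w_j$ alone therefore shows that its excess $\Psi^Q$-risk is less than $\delta_0$. Hence $\mathrm{pred}^Q(w_j)\in\mathrm{opt}(q)$. ∎

### C.2 Proof of Proposition 10

We first treat a single node. The *moments* of weights $\mu\in\mathbb R^Y$ are the six sums $\sum_{x\in P}\mu_xx_1^ix_2^j$ with $i,j\ge0$ and $i+j\le2$.

**Lemma 13** (Local shortlist). *Let $\mu_y>0$ for all $y\in Y$. All minimizers of $\sum_y\mu_yg(\rho,y)$ belong to a set that depends only on the moments of $\mu$ and whose rows in $g$ have rank at most $7$.*

*Proof.* We work with the table before normalization. Its three kinds of predictions incur the following total losses on $P$:
$$M:=\mu(P),\qquad M_a:=3\sum_{x\in P}\mu_x\|x-a\|^2,\qquad M_{G_{m,b}}:=\Lambda\sum_{x\in P}\mu_x(x_2-mx_1-b)^2.$$
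These are functions of the moments. We call a point $a$ *eligible* if $M_a\le M$. We call a line $G$ *eligible* if $M_G\le M$ and $M_G\le M_a$ for all $a\in G$.

On every coloring, $(a,\sigma)$ loses at least as much as $\star$. Likewise, $(G,c)$ loses at least as much as $\star$ and as $(a,c(a))$ for each $a\in G$. So a minimizer either equals $\star$ or uses an eligible point or an eligible line.

An eligible point satisfies $3\mu(P\setminus\{a\})\le M$, that is, $\mu_a\ge2M/3$. There is thus at most one eligible point.

Suppose that two distinct lines $G,G'$ are eligible. The residuals $x_2-mx_1-b$ are integers that vanish only on the corresponding line, so
$$M_G+M_{G'}\ge\Lambda\,\mu\big(P\setminus(G\cap G')\big).$$
If the lines are disjoint, this gives $\Lambda M\le2M$, which is false. If they meet at $a$, it gives
$$\Lambda\,\mu(P\setminus\{a\})\le2M_a\le6\operatorname{diam}(P)^2\mu(P\setminus\{a\}),$$
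which is also false. There is thus at most one eligible line.

Consider the predictions that equal $\star$ or use the eligible point $a$ or the eligible line $G$. Their rows have at most three distinct restrictions to $P$. Their restrictions to $\mathcal K$ lie in the span of the four functions $1$, $y(a)$, $\nu(y|_G)$ and $\nu(y|_G)^2$. ∎

We now prove the proposition. Let $q$ have full support, and define
$$\bar J(v):=\sum_{w,y}q_{w,y}J(v;w,y),\qquad \bar g(v):=\min_\rho\sum_yq_{v,y}\,g(\rho,y).$$
The smallest risk of a prediction at $v$ is $\bar J(v)+\bar g(v)$. We call a node *optimal* if it minimizes this sum. Let $\mathrm{in}(c)$ and $\mathrm{out}(c)$ be the masses of the labels inside and outside $c$. Moving from the parent of $c$ to $c$ changes $\bar J$ by
$$\bar s(c):=2\,\mathrm{out}(c)-\mathrm{in}(c).$$

A label that is neutral for $c$ stays neutral for all descendants of $c$, and a label that is outside $c$ stays outside them. Hence each $s_c(w,y)$, and therefore $\bar s(c)$, is non-decreasing along downward paths.

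**First query: the branch.** We claim that every optimal non-root node $c$ satisfies $\mathrm{in}(c)>\mathrm{out}(c)$. Suppose instead that $\mathrm{out}(c)\ge\mathrm{in}(c)>0$, and write $c=w\pi$. The labels $(w,y)$ with $g(\pi,y)>0$ are outside $c$, so $\bar g(w)\le\frac12\mathrm{out}(c)$. Then
$$\bar J(c)\ge\bar J(w)+\mathrm{out}(c)>\bar J(w)+\bar g(w),$$
and $c$ is not optimal.

Assign nonempty closed intervals $I_v$ to the nodes so that $I_{\rm root}=[0,1]$ and the intervals of the children of $v$ are disjoint subsets of $I_v$. The first query is
$$A_{w,y}(u):=\operatorname{dist}(u,I_w).$$

Let $c$ be an optimal node, and suppose that $u\notin I_c$; in particular, $c$ is not the root. Move $u$ to the nearest point of $I_c$, at distance $\gamma>0$. The effect on the query is as follows:

- the loss of each label inside $c$ decreases by $\gamma$;
- the loss of each neutral label becomes zero, so it does not increase;
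- the loss of each outside label increases by at most $\gamma$.

By the claim, the risk strictly decreases. So every answer $u$ lies in the interval of every optimal node.

The nodes whose intervals contain $u$ form a path from the root. We extend this path by a fixed rule to a branch $v_0,\dots,v_D$. The branch depends only on $u$ and contains all optimal nodes.

**Second query: the depth.** Let $A^u_{w,y}$ be the piecewise linear function on $[0,1]$ that interpolates the values $J(v_k;w,y)$ at the points $k/D$. It is convex because its increments $s_{v_k}(w,y)$ are non-decreasing. We abbreviate $\bar J(v_k),\bar g(v_k),\bar s(v_k)$ to $\bar J_k,\bar g_k,\bar s_k$.

Let $s$ be an answer and $k:=\lfloor Ds\rfloor$. If $Ds$ is not an integer, the linear piece containing $s$ is flat. In either case, $k$ minimizes $\bar J_k$. Hence $\bar s_k\le0\le\bar s_{k+1}$, whenever these quantities are defined.

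For $1\le j\le D-1$, the labels located at $v_j$ are inside $v_j$ but not inside $v_{j+1}$. Since $g\le\frac12$ and $q$ has full support,
$$\bar s_{j+1}-\bar s_j\ge\sum_yq_{v_j,y}>\bar g_j.$$
By convexity of the sequence $\bar J_j$, we get, for $j\ge k+2$,
$$\bar J_j\ge\bar J_{k+2}=\bar J_{k+1}+\bar s_{k+2}>\bar J_{k+1}+\bar s_{k+1}+\bar g_{k+1}\ge\bar J_{k+1}+\bar g_{k+1},$$
and, for $j\le k-2$,
$$\bar J_j\ge\bar J_{k-2}=\bar J_{k-1}-\bar s_{k-1}>\bar J_{k-1}-\bar s_k+\bar g_{k-1}\ge\bar J_{k-1}+\bar g_{k-1}.$$
All optimal nodes are therefore among the at most three candidates $v_j$ with $|j-k|\le1$.

**Third query: the moments.** We define vectors $b_{w,y}\in[0,1]^{18}$, with one block of six coordinates for each candidate node. If $w$ is a candidate and $y=x\in P$, the block of $w$ contains the monomials $x_1^ix_2^j$, $i+j\le2$, divided by $(2tN)^2$. All other entries are zero. The third query is
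$$A^{u,s}_{w,y}(z):=\|z-b_{w,y}\|^2.$$
Its unique answer is $z=\sum_{w,y}q_{w,y}b_{w,y}$. This vector determines the moments of the weights $(q_{v,y})_{y\in Y}$ at each candidate $v$.

Let $\mathcal R_{u,s,z}$ consist of the predictions $(v,\rho)$ where $v$ is a candidate and $\rho$ belongs to its shortlist from Lemma 13. This set depends only on $u,s,z$ and contains $\mathrm{opt}(q)$. By (1), the rows at one candidate $v$ lie in the span of $J(v;\cdot)$ and seven further vectors. The total rank is thus at most $3\cdot8=24$. For triples $(u,s,z)$ that arise from no distribution of full support, any single prediction can serve as $\mathcal R_{u,s,z}$. ∎
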